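\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\D{{\mathbb D}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\HH{{\mathcal H}}
\def\GG{{\mathcal G}}
\def\FF{{\mathcal F}}
\def\Sz{{\mathcal S}}
\def\1{{\mathbf 1}}
\def\e{\epsilon}
\def\vt{\vartheta}
\def\Ot{\widetilde O}
\def\tr{\operatorname{tr}}
\def\Res{\operatorname*{Res}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\Proof{\noindent{\bf Proof.} }
\def\QED{\hfill{\bf Q.E.D.}\par\medskip}

\begin{document}

\begin{center}
{\Large\bf The Gaussian free field in the lower tail\\[3pt] of the narrow wedge KPZ fixed point}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
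\end{center}

\begin{abstract}
We condition the narrow wedge KPZ fixed point $\HH$ on the event $\HH(0,1)\le -L$ and let $L\to\infty$. Inside an explicit lens-shaped region of space-time, the height, centered and multiplied by an explicit function, converges to a Gaussian free field with Dirichlet boundary conditions. The convergence is joint in space and time. It holds, in law and in moments, for averages against bounded test functions with compact support in the lens. At each point of the lens we also find the mean and variance of the rescaled height up to $o(1)$. The conditional law is a contour integral of a ratio of Fredholm determinants whose denominator is the Tracy--Widom distribution, as for the tacnode process. We evaluate this ratio by a Riemann--Hilbert analysis in which one explicit integral provides the parametrix for any number of points.
\end{abstract}

\section{Introduction}

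The tacnode process describes two families of non-colliding Brownian paths at a point of contact \cite{AFvM,DKZ,Joh}. Bertola and Cafasso \cite{BC} wrote its gap probabilities as a quotient of two Fredholm determinants, with the Tracy--Widom function $F_2(\widetilde\sigma)$ in the denominator. They noticed that the quotient looks like a conditional probability, but found numerically that the determinantal process which would make it one is not positive. They also studied the limit $\widetilde\sigma\to-\infty$, in which the Pearcey process appears at two special times (see also \cite{GZ}).

A true conditioning with the same denominator occurs in random growth. Let $\HH(x,t)$ be the KPZ fixed point started from a narrow wedge at the origin \cite{MQR}; it is the passage time from $(0,0)$ to $(x,t)$ in the directed landscape \cite{DOV}. Put
$$\PP_L=\PP\big(\;\cdot\;\big|\;\HH(0,1)\le -L\big),\qquad \PP(\HH(0,1)\le -L)=F_2(-L).$$
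Cutting at time $1/2$ expresses $\HH(0,1)$ as the maximum of a sum of two independent parabolic Airy processes. The conditioning forbids one of them to meet the reflection of the other. Heuristically, then, the slice $t=1/2$ is one path of a tacnode process with $\widetilde\sigma=-L$, and the two Pearcey times become $x=\pm\sqrt{L/8}$. We use this picture only as motivation. Our question is what the whole space-time field $\HH$ looks like under $\PP_L$.

For the upper tail the corresponding question has been studied in detail: the deviation is carried by a single line, along which Brownian bridges appear \cite{LW,GHZ,DDV}. In the lower tail a two-dimensional region has to deviate. The results there include delocalization of the optimal path \cite{BGS}, one-point asymptotics \cite{DIK,QR}, large deviations at the hydrodynamic scale \cite{OT,Hyd}, and a limit shape in the weak noise theory \cite{LT}. As for fluctuations, Karevski and Sch\"utz \cite{KS} predicted conformal invariance for exclusion processes conditioned on a high current, which is a lower tail event in our convention. Their exact computations concern the limit of maximal current, where the process is determinantal.

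The purpose of this paper is to prove conformal invariance of the height fluctuations under $\PP_L$. We are not aware of an earlier determination of these space-time fluctuations. For $T^2+S^2<1$ put $r=\sqrt{1-T^2-S^2}$ and
\begin{equation}\label{lens}
x=\frac{S(1-T^2)}{\sqrt8},\qquad t=\frac{2+3T-T^3}{4}.
\end{equation}
This maps the unit disc diffeomorphically onto a region $\Omega\subset\R\times(0,1)$, the \emph{lens}. Its section at $t=1/2$ is $|x|<1/\sqrt8$. On $\Omega$ we define
\begin{equation}\label{data}
h=\frac{TS^2-1-T}{2},\qquad \rho=\frac{\sqrt2\,r}{\pi(1-T^2)},\qquad w=\frac{-S+ir}{1-T},\qquad \Delta=\frac{4\sqrt2\,r^4}{(1-T^2)^{3/2}}.
\end{equation}
The function $w$ is a diffeomorphism of $\Omega$ onto the upper half-plane. For $p=(x,t)$ and $p'$ in $\Omega$ set
\begin{equation}\label{field}
X_L(p)=\rho(p)\sqrt L\,\Big(\HH(\sqrt L\,x,t)-L\,h(p)\Big)+\frac12,\qquad
\GG(p,p')=\log\left|\frac{w(p)-\overline{w(p')}}{w(p)-w(p')}\right| .
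\end{equation}
The main result, Theorem \ref{main}, states that for every bounded measurable real function $\varphi$ with compact support in $\Omega$, under $\PP_L$,
\begin{equation}\label{gff}
\int_\Omega\varphi(p)X_L(p)\,dp\ \Longrightarrow\ \mathcal N\left(0,\ \frac1{2\pi^2}\iint\varphi(p)\varphi(p')\,\GG(p,p')\,dp\,dp'\right),\qquad L\to\infty .
\end{equation}
In other words, $\sqrt\pi X_L$ converges to the Dirichlet Gaussian free field in the coordinate $w$. At a single point $p\in\Omega$ the variable $X_L(p)$ is asymptotically normal, with
\begin{equation}\label{var}
\EE_LX_L(p)=o(1),\qquad \operatorname{Var}_LX_L(p)=\frac{\log\big(L^{3/2}\Delta(p)\big)+1+\gamma_{\rm E}}{2\pi^2}-\frac1{12}+o(1),
\end{equation}
where $\gamma_{\rm E}$ is Euler's constant. We prove nothing on the boundary of the lens or outside it.

Free field limits for dimers and non-colliding paths \cite{Ken,BF}, and central limit theorems for a single eigenvalue \cite{Gus}, were derived from a determinantal point process. We have no such process across different times. We start instead from Liu's multi-time formula \cite{Liu}, which expresses $\PP_L$ through a ratio of determinants, and we never ask this ratio to be the generating function of a positive measure. For $m$ points it is governed by a Riemann--Hilbert problem of size $m+2$. The main observation is that the phases attached to points of the surface $h$ are restrictions of \emph{one} cubic polynomial in two variables to straight lines. A single contour integral then solves all the jump conditions on a large half-disc, so that no Stokes graph has to be drawn.

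The paper is organized as follows.
\begin{itemize}
\item In Section 2 we write the conditional law through a ratio of determinants and give the Riemann--Hilbert problem.
\item In Section 3 we find the asymptotics of the ratio, including the constant factor.
\item In Section 4 we deduce \eqref{gff} and \eqref{var}.
\item In the appendix we construct the paths of descent used in Section 3.
\end{itemize}

\section{The conditioned fixed point as a ratio of determinants}

Fix $m\ge1$ and put $M=m+1$. Matrices are indexed by $0,\dots,M$, and $\mathbf e_{jk}$ are the matrix units. Given $0=t_0<t_1<\dots<t_M$, $\alpha_k\in\R$ and $\beta_k\in\C$, let
$$\theta_0=0,\qquad \theta_k(u)=-\tfrac13t_ku^3+\alpha_ku^2+\beta_ku,\qquad \theta=\operatorname{diag}(\theta_0,\dots,\theta_M).$$

\begin{defn}\rm
A \emph{system} is a finite set of distinct horizontal translates of the wedge $e^{\pm2\pi i/3}\R_+$, lying in $\Re u<0$, and of the wedge $e^{\pm\pi i/3}\R_+$, lying in $\Re u>0$. Each contour is oriented upwards and carries a constant matrix $\1+\gamma\,\mathbf e_{\mathsf r\mathsf c}$, with $\mathsf r>\mathsf c$ on the left and $\mathsf r<\mathsf c$ on the right. The \emph{determinant} of the system is $\det(1+K)$, where on the union of the contours
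$$K(u,v)=\frac{\delta_{\mathsf r(u),\mathsf c(v)}}{2\pi i\,(u-v)}\,\gamma(v)\,e^{\theta_{\mathsf r(v)}(v)-\theta_{\mathsf c(v)}(v)} .$$
Its \emph{Stokes matrices} are the product $J_{\rm l}$ of the left matrices and the product $J_{\rm r}$ of the inverses of the right matrices, both in the order met when moving away from the imaginary axis.
\end{defn}

The kernel vanishes when $u,v$ lie on the same contour, and it is of trace class once the weight is shared between $u$ and $v$. Adding constants to the $\theta_k$ does not change the determinant.

Liu's system depends on $\zeta_1,\dots,\zeta_m$; we put $\zeta_0^{-1}=\zeta_M=0$. On each side, moving outwards, its contours are labelled $M^{\rm out},\dots,2^{\rm out},1,2^{\rm in},\dots,M^{\rm in}$. A contour with label $k$ carries
$$\1+\mu\,(1-\zeta_{k-1}^{-1})\,\mathbf e_{k,k-1}\quad\hbox{on the left},\qquad \1-\mu\,(1-\zeta_k)\,\mathbf e_{k-1,k}\quad\hbox{on the right},$$
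where $\mu$ equals $1$, $\frac{-\zeta_{k-1}}{1-\zeta_{k-1}}$, $\frac1{1-\zeta_{k-1}}$ for the labels $1$, $k^{\rm out}$, $k^{\rm in}$ respectively. Call its determinant $D(\zeta)$.

\begin{theorem}[\cite{Liu}; see {\cite[Theorem 1.2 and Proposition 2.5]{LL}}]\label{liu}
For real $\beta_k$, with small circles around the origin,
$$\PP\big(\HH(\alpha_k,t_k)\le\beta_k,\ 1\le k\le M\big)=\oint\!\cdots\!\oint D(\zeta)\prod_{k=1}^m\frac{d\zeta_k}{2\pi i\,\zeta_k(1-\zeta_k)} .$$
\end{theorem}

In \cite{LL} the function $D$ is a series of products of Cauchy determinants. That series is the Fredholm series of $K$. Indeed, a minor of $K$ vanishes unless it has the same number $n_k$ of left and right variables with label $k$, for each $k$. It then splits into one Cauchy determinant for each index $0,\dots,M$, with a sign $(-1)^{\sum n_k}$ which cancels the minus signs on the right contours. We have also turned the right contours to the angles $\pm\pi/3$, which is allowed since the times are distinct.

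The integrable structure of this determinant was studied in \cite{BPS}. We need it in the following form. Let $\Gamma_{\rm l},\Gamma_{\rm r}$ be upward contours that end along the rays $\arg u=\pm2\pi/3$ and $\arg u=\pm\pi/3$. They define a left, a central and a right region, denoted by $\bullet={\rm l},{\rm c},{\rm r}$. Put $J_{\rm c}=\1$ and $\Psi_\bullet=\Psi J_\bullet$. A prime denotes $\partial_u$, and ${\rm d}$ denotes the differential in $\zeta$.

\begin{prop}\label{rh}
{\rm(i)} The Stokes matrices of Liu's system are unipotent triangular, with
\begin{equation}\label{stokes}
(J_{\rm l})_{kj}=1-\zeta_j^{-1},\qquad (J_{\rm r})_{jk}=1-\zeta_k\qquad(j<k).
\end{equation}
{\rm(ii)} $D$ is holomorphic for $(\zeta,\beta)\in(\C\setminus\{0\})^m\times\C^M$, and $D(1,\dots,1)=\PP(\HH(\alpha_M,t_M)\le\beta_M)$ for real $\beta_M$.

\noindent{\rm(iii)} Suppose that $\Psi$ is an entire invertible matrix and that $\Psi_\bullet e^{-\theta}=\1+O(1/u)$ at infinity in each region. Then $D\ne0$ and
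\begin{equation}\label{varf}
2\pi i\,{\rm d}\log D=\int_{\Gamma_{\rm l}\cup\Gamma_{\rm r}}\big(W[\Psi]_+-W[\Psi]_-\big)\,du,\qquad
W[\Psi]=\tr\big(\Psi_\bullet'\Psi_\bullet^{-1}\,{\rm d}\Psi_\bullet\,\Psi_\bullet^{-1}\big).
\end{equation}
Here $+$ is the left side. Where $\Psi_+=\Psi_-J$, the integrand equals $\tr(\Psi_-^{-1}\Psi_-'\,{\rm d}J\,J^{-1})$.
\end{prop}

\Proof The entry $(J_{\rm l})_{kj}$ comes from the products $\mathbf e_{k,k-1}\cdots\mathbf e_{j+1,j}$. All factors but the last must be taken on ``out'' contours, where the coefficient is $1$. The coefficients of the last factor add up to $1-\zeta_j^{-1}$. For $(J_{\rm r})_{jk}$, all factors of $\mathbf e_{j,j+1}\cdots\mathbf e_{k-1,k}$ but the first must be taken on ``in'' contours, and the product of the coefficients telescopes to $1-\zeta_k$.

For any system, $K$ is an integrable operator \cite{IIKS}. Its determinant is nonzero exactly when there is a piecewise holomorphic $Y=\1+O(1/u)$ with $Y_+=Y_-\mathcal J$, where $\mathcal J=e^\theta(\1+\gamma\mathbf e_{\mathsf{rc}})e^{-\theta}$. In that case, for any parameter \cite[Section 2]{BC1},
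$$2\pi i\,\partial\log\det(1+K)=\int\tr\big(Y_-^{-1}Y_-'\,\partial\mathcal J\,\mathcal J^{-1}\big)\,du .$$
The jumps of $Ye^\theta$ are constant, so its central piece is an entire matrix $\Psi$ as in (iii), and conversely. The integrand above is the jump of $W[Ye^\theta]$ if we vary the coefficients $\gamma$. It is minus the jump of $\tr(Y^{-1}Y'\partial\theta)$ if we vary $\beta$. In both cases we may move all left contours onto $\Gamma_{\rm l}$ and all right contours onto $\Gamma_{\rm r}$, and the sum telescopes.

Thus two systems with the same Stokes matrices have the same logarithmic derivatives in $\beta$. Both determinants are entire in $\beta$ and tend to $1$ when all $\beta_k-\beta_{k-1}\to+\infty$ (with $\beta_0=0$), so they coincide. Now the matrices \eqref{stokes} are products of elementary matrices whose entries are Laurent polynomials in $\zeta$. Using such a system we obtain holomorphy, and (iii) for all $\zeta$. For $\zeta=(1,\dots,1)$ we can use the matrices $\1+\mathbf e_{k0}$ and $\1-\mathbf e_{jM}$. Only $\mathbf e_{M0}$ and $\mathbf e_{0M}$ contribute to the Fredholm series, which is then that of the one-point distribution. \QED

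From now on $p_k=(x_k,t_k)\in\Omega$ for $1\le k\le m$, and $T_k,S_k,h_k,\dots$ are the values of \eqref{lens}--\eqref{data} at $p_k$. We take
$$\alpha_k=\sqrt L\,x_k,\qquad\beta_k=Lh_k+\frac{y_k}{\rho_k\sqrt L},\qquad(\alpha_M,t_M,\beta_M)=(0,1,-L),\qquad\zeta_k=e^{2\pi i\nu_k},$$
and define the ratio
$$\tau(\nu;y)=\frac{D(\zeta)}{F_2(-L)},\qquad\hbox{so that }\tau(0;y)=1.$$
By Theorem \ref{liu}, for real $y$,
\begin{equation}\label{cdf}
\PP_L\big(X_L(p_k)\le y_k+\tfrac12,\ 1\le k\le m\big)=\int\!\cdots\!\int\tau(\nu;y)\prod_{k=1}^m\frac{d\nu_k}{1-e^{2\pi i\nu_k}},
\end{equation}
where each $\nu_k$ runs over a segment $[-\frac12,\frac12]+i\delta$ with $\delta>0$. Finally we put
$$n=L^{3/2},\qquad\ell=\log n,$$
and replace $u$ by $\sqrt L\,u$. The phases become
\begin{equation}\label{phases}
\theta_k=n\big(-\tfrac13t_ku^3+x_ku^2+h_ku\big)+y_ku/\rho_k\quad(1\le k\le m),\qquad\theta_M=-n\big(\tfrac13u^3+u\big).
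\end{equation}

\section{Asymptotic evaluation of the ratio}

Fix $m$, a compact set $\Omega_0\subset\Omega$ and a number $A\ge3$. We always assume
\begin{equation}\label{sep}
p_1,\dots,p_m\in\Omega_0,\qquad t_{k+1}-t_k\ge\ell^{-A}.
\end{equation}
By \eqref{lens}, this gives $T_{k+1}-T_k\ge\ell^{-A}$. We write $\Ot(f)$ for a quantity bounded by $C\ell^Cf$ for large $n$, with $C$ depending only on $m,\Omega_0,A$. ``Exponentially small'' means $O(e^{-\sqrt n})$. With $G$ the Barnes function, put
$$\FF(\nu)=\prod_{k=1}^mG(1+\nu_k)G(1-\nu_k)\,(n\Delta_k)^{-\nu_k^2}\ \prod_{j<k}e^{-2\nu_j\nu_k\GG(p_j,p_k)} .$$

\begin{theorem}\label{asym}
Assume \eqref{sep}, let $y,\nu\in\C^m$, and put $s_k=\pi\Im y_k/\ell$. Uniformly for
\begin{equation}\label{range}
|y_k|\le3\ell^A,\qquad|s_k|\le\tfrac1{10},\qquad|\Re\nu_k-s_k|\le\tfrac9{20},\qquad|\Im\nu_k|\le1,
\end{equation}
we have
$$\tau(\nu;y)=\FF(\nu)\,e^{-2\pi i\sum\nu_ky_k}\big(1+\Ot(n^{-1/20})\big).$$
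\end{theorem}

The formula has the shape of Fisher--Hartwig asymptotics with $m$ jumps \cite{IK,Ch}. Complex $y$ will be needed to reach the points $\zeta_k=-1$. The proof occupies the rest of this section. In it, the indices $j,k$ run over $1,\dots,m$, the index $a$ over $\{0,M\}$, and $b,b'$ over $0,\dots,M$.

\subsection{From points of the lens to straight lines}

Consider the cubic
$$\Theta(z,u)=\frac{z^3}{12}-\frac{z(u^2+2)}4-\frac{u^3}6-\frac u2,\qquad\Theta_z=\frac{z^2-u^2-2}4 .$$
Expanding and comparing with \eqref{lens}--\eqref{data}, we find
\begin{equation}\label{key}
\Theta(Tu-\sqrt2S,\,u)=-\tfrac13tu^3+xu^2+hu+{\rm const}.
\end{equation}
The critical points in $z$ are $z_M=g$ and $z_0=-g$, where $g=\sqrt{u^2+2}\sim u$ has its cut on $[-i\sqrt2,i\sqrt2]$. They fill a conic, which we parametrize by
$$u=\frac{w-w^{-1}}{\sqrt2},\qquad z=\frac{w+w^{-1}}{\sqrt2}.$$
Let $w^{(a)}(u)=(u+z_a)/\sqrt2$, so that $w^{(0)}=-1/w^{(M)}$. The line of $p_k$ meets the conic at the parameters $w_k$ and $\bar w_k$. More precisely, with $u_k=u(w_k)$ we have $\Im u_k=\pi\rho_k$ and
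\begin{equation}\label{factor}
\begin{split}
z(w)-T_ku(w)+\sqrt2S_k&=\frac{(1-T_k)(w-w_k)(w-\bar w_k)}{\sqrt2\,w},\\
\Theta_z(T_ku-\sqrt2S_k,u)&=-\tfrac14(1-T_k^2)(u-u_k)(u-\bar u_k).
\end{split}
\end{equation}
By \eqref{phases} and \eqref{key} we may choose the free constants in the $\theta_k$ so that $\theta_k=\vt_k$, where
$$\vt_k=n\Theta(T_ku-\sqrt2S_k,u)+y_k(u-\Re u_k)/\rho_k,\qquad\vt_a=n\Theta(z_a,u),\qquad\vt=\operatorname{diag}(\vt_b).$$
Note that $\vt_a=\theta_a+O(n/u)$ at infinity.

Put $\e=\ell^{-A-1}$ and
$$\D=\{|u|<1/\e,\ \Im u>\e\},\qquad\D^*=\{\bar u:u\in\D\},\qquad I=[-i\e,i\e].$$
The preimage $\widetilde\D$ of $\D$ in the $w$-plane is a topological disc, which covers $\D$ twice with one branch point, $u=i\sqrt2$. To absorb $y_k$ we bend the lines slightly. For $u$ near the closure of $\D$ define
$$z_k(u)=T_ku-\sqrt2S_k-\frac{4y_k}{n\rho_k(1-T_k^2)(u-\bar u_k)},\qquad\lambda_k(u)=\Theta_z(z_k,u).$$
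Taylor's formula and \eqref{factor} give
\begin{equation}\label{mismatch}
n\Theta(z_k,u)-\vt_k=-i\pi y_k+\Ot(n^{-1}).
\end{equation}
Moreover $\Im z_{k+1}-\Im z_k\ge\e^2$: the $z_k$ never collide, and they are ordered like the times. By Rouch\'e's theorem, $z(w)-z_k(u(w))$ has a single zero $w_k^+=w_k+\Ot(n^{-1})$ in $\widetilde\D$, and $\lambda_k$ has the single zero $u_k^+=u(w_k^+)$ in $\D$.

The Riemann--Hilbert problem is invariant under the \emph{reflection} $f(u;\nu,y)\mapsto\overline{f(\bar u;-\bar\nu,\bar y)}$. All objects in $\D^*$ are defined by this reflection. In particular $w_k^-(y)=\overline{w_k^+(\bar y)}$ and $u_k^-=u(w_k^-)$.

We let both $\Gamma_{\rm l}$ and $\Gamma_{\rm r}$ run along $I$. From $i\e$ they go straight to $e^{2\pi i/3}/\e$ and $e^{\pi i/3}/\e$ respectively, and then follow the rays to infinity. They are symmetric in the real axis. These three points divide $\partial\D$ into three arcs $\partial_{\rm l},\partial_{\rm c},\partial_{\rm r}$.

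\subsection{The outer parametrix}

On the four rays outside $\D\cup\D^*$ the matrices $e^\vt J_\bullet e^{-\vt}-\1$ are exponentially small and decay at infinity. This is because the cubic terms of the phases dominate for $|u|\ge1/\e$.

On $I$ the jump is $J_{\rm r}^{-1}J_{\rm l}$. If $\mathsf L_b,\mathsf R_b$ are the columns of $J_{\rm l},J_{\rm r}$, then \eqref{stokes} gives
$$\mathsf L_0=\mathsf R_M,\qquad\mathsf L_k=\zeta_k^{-1}\mathsf R_k+(1-\zeta_k^{-1})\mathsf R_M,\qquad\mathsf L_M=\mathsf R_M-\sum_{b=0}^m\zeta_{b+1}\cdots\zeta_m\,\mathsf R_b .$$
On the right side of $I$ we have $\Re\vt_0-cn>\Re\vt_k>\Re\vt_M+cn$ with $c>0$, since $\Theta(z,0)$ decreases on $[-\sqrt2,\sqrt2]$. Hence $J_{\rm r}^{-1}J_{\rm l}=J_1J_0$, where $e^\vt J_1e^{-\vt}-\1$ is exponentially small on that side and
$$J_0=\mathbf e_{M0}+\sum_k\zeta_k^{-1}\mathbf e_{kk}-\zeta_1\cdots\zeta_m\,\mathbf e_{0M}.$$

Outside $\D\cup\D^*\cup I$ define $N=N^0\Sz$ as follows. The matrix $N^0$ is the identity, except for the block with indices $0,M$, which is
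$$(1+w^{-2})^{-1/2}\begin{pmatrix}1&w^{-1}\\-w^{-1}&1\end{pmatrix},\qquad w=w^{(M)}(u).$$
The columns of this block are the values of $(1,w)^{\sf T}/\sqrt{1+w^2}$ at $w^{(0)}$ and $w^{(M)}$. The matrix $\Sz$ is diagonal:
$$\Sz_k=\Big(\frac{u-u_k^+}{u-u_k^-}\Big)^{-\nu_k},\qquad\Sz_a=\prod_k\Big(\frac{w^{(a)}-w_k^+}{w^{(a)}-w_k^-}\Big)^{\nu_k}.$$
The powers equal $1$ at $u=\infty$ and $w=\infty$ respectively. Their cuts cross the real axis along $I$, respectively along the lift of $I$ through $w=-1$. Then $Ne^\vt$ has the jump $J_0$ on $I$. Also $N^{\pm1}=\Ot(1)$, $N$ is regular at infinity and invariant under the reflection, and $\det N$ is independent of $u$. The last fact follows from $(w^{(0)}-v)(w^{(M)}-v)=-\sqrt2\,v\,(u-u(v))$.

\subsection{The parametrix in the half-discs}

For $u\in\D$ let
$$V(z)=\prod_k(z-z_k)^{\nu_k},$$
with principal branches, so that the cuts are horizontal and go to the left. The function $e^{n\Theta}$ decays in three valleys, around $\arg z=\pm\pi/3$ and $\arg z=\pi$. For $0\le b\le m$, let $C_b$ go from the valley $-\pi/3$ to the valley $\pi$, above the first $b$ cuts and below the others. Let $C_M$ go from the valley $-\pi/3$ to the valley $\pi/3$, to the right of all cuts. Put $C_{-1}=0$.

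We take $(C_b-C_{b-1})_b$ as the central basis of cycles and multiply it by $J_{\rm r}$ and $J_{\rm l}$. By \eqref{stokes} the three bases are
\begin{equation}\label{cycles}
\begin{array}{c|c|c|c}
&b=0&b=k&b=M\\\hline
{\rm c}&C_0&C_k-C_{k-1}&C_M-C_m\\
{\rm r}&C_0&C_k-\zeta_kC_{k-1}&C_M\\
{\rm l}&C_M&(C_M-C_{k-1})-\zeta_k^{-1}(C_M-C_k)&C_M-C_m
\end{array}
\end{equation}
The value of $V$ above the $k$-th cut is $\zeta_k$ times its value below. So in the last two entries of the middle column the parts along the cut cancel. The three cycles of that column are therefore loops around $z_k$ alone, coming from the valleys $\pi$, $-\pi/3$ and $\pi/3$ respectively.

We integrate $Ve^{n\Theta}$ against the functions
$$\phi_k(z)=\frac1{z-z_k},\qquad\phi_a(z)=\frac{z+z_a}{2z_a}.$$

\begin{lemma}\label{laplace}
Let $u$ be within distance $\e^4$ of $\partial_\bullet$, and let $\mathcal C_b$ be the cycles in row $\bullet$ of \eqref{cycles}. Then
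$$\int_{\mathcal C_b}\phi_{b'}Ve^{n\Theta}dz=Q_{b'b}\,\kappa_b\,e^{\vt_b},\qquad Q=\1+Z+\frac qn+\Ot(n^{-2}),\qquad q=\Ot(1),$$
where, for suitable branches,
$$\kappa_a=\Big(\frac{-4\pi}{nz_a}\Big)^{1/2}V(z_a),\qquad\kappa_k=\frac{\pm2\pi i}{\Gamma(1-\nu_k)}(n\lambda_k)^{-\nu_k}\,e^{n\Theta(z_k,u)-\vt_k}\prod_{j\ne k}(z_k-z_j)^{\nu_j}.$$
The only nonzero entries of $Z$ are $Z_{ka}=1/(z_a-z_k)$. Furthermore,
\begin{equation}\label{q}
q_{ak}=-\frac{\nu_k\phi_a(z_k)}{\lambda_k},\qquad{\rm d}\big((\1-Z)q\big)_{bb}={\rm d}\Res_{z=z_b}U,\qquad U=-\frac{V_{zz}}{2V\Theta_z}.
\end{equation}
\end{lemma}

\Proof By Lemma \ref{descent}, the part of $\mathcal C_b$ at distance more than $\e^4$ from $z_b$ gives an exponentially small relative contribution. Near $z_b$ we expand the integrand. Its Taylor coefficients are bounded by powers of $1/\e$, which gives the form of the error.

At $z_a$ we have $\Theta_{zz}=z_a/2$ and $\Theta_{zzz}=1/2$. For an amplitude $f$, the coefficient of $1/n$ in the saddle point expansion is therefore $-f_{zz}/(z_af)+f_z/(z_a^2f)$, plus a term independent of $f$. For $f=\phi_aV$ the terms with $V_z$ cancel. So $q_{aa}=-V_{zz}(z_a)/(z_aV(z_a))=\Res_{z_a}U$, up to a term independent of $\nu$.

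At $z_k$ we use Hankel's integral $\oint\xi^{\nu-1+p}e^{n\lambda\xi}d\xi=2\pi i\,(n\lambda)^{-\nu-p}/\Gamma(1-\nu-p)$. It gives $\kappa_k$, $q_{ak}$ and
$$q_{kk}=-\frac{\nu_k}{\lambda_k}\sum_{j\ne k}\frac{\nu_j}{z_k-z_j}+\frac{\nu_k(\nu_k+1)z_k}{4\lambda_k^2}.$$
Since $\sum_aZ_{ka}q_{ak}=\nu_kz_k/(2\lambda_k^2)$, we get
\begin{equation}\label{resU}
\big((\1-Z)q\big)_{kk}=-\frac{\nu_k}{\lambda_k}\sum_{j\ne k}\frac{\nu_j}{z_k-z_j}+\frac{\nu_k(\nu_k-1)z_k}{4\lambda_k^2}=\Res_{z=z_k}U.
\end{equation}
\QED

All our estimates persist when $\nu$ moves by $1/\ell$ and $u$ by a fixed power of $\e$. By Cauchy's inequality they may be differentiated in $\nu$ and $u$.

Put $\kappa=\operatorname{diag}(\kappa_b)$ and $E=N\kappa^{-1}$ on $\partial\D$. We first check the branches. Where two arcs meet on a ray, the two expansions of Lemma \ref{laplace} differ by exponentially small terms. The ratio of the two determinations of $\kappa_b$ is, up to sign, a monomial in $\zeta$. It is also $1+o(1)$ for all $\nu$ in \eqref{range}, so it equals $1$. For the same reason $\kappa e^\vt$ has the jump $J_0$ at $i\e$, once the labels $0,M$ of its rows are exchanged, as those of the $z_a$ are.

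It follows that $E_{kk}$ is single-valued on $\partial\D$. It also follows that the columns $0,M$ of $E$ are the values at $w^{(0)},w^{(M)}$ of one function $v(w)(1,w)^{\sf T}$, single-valued on $\partial\widetilde\D$. In the explicit formulas for $E_{kk}$ and $v$, the singular factors at $u_k^+$, at $w_k^+$ and at $w=i$ cancel. So $E_{kk}$ and $v$ extend holomorphically, without zeros, to $\D$ and $\widetilde\D$. We define
$$\Phi=E\cdot\Big(\int_{C_b-C_{b-1}}\phi_{b'}Ve^{n\Theta}dz\Big)_{b',b},\qquad u\in\D .$$
The vector $\sum_av(w^{(a)})(1,w^{(a)})^{\sf T}\phi_a(z)$ is even in $g$ and bounded at $g=0$. Hence $\Phi$ is holomorphic in $\D$. On the boundary,
\begin{equation}\label{match}
\Phi_\bullet=EQ\kappa e^\vt=N\,(\kappa^{-1}Q\kappa)\,e^\vt,\qquad\kappa^{-1}Q\kappa=\1+\Ot(n^{-1/20}).
\end{equation}
For the last estimate, note that up to powers of $\ell$ we have $|\kappa_a|=n^{-1/2}$ and, by \eqref{mismatch}, $|\kappa_k|=n^{s_k-\Re\nu_k}$; then use \eqref{range}. The holomorphic function $e^{-\tr\vt}\det\Phi/\det N$ is close to $1$ on $\partial\D$, hence in $\D$. So $\Phi$ is invertible.

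We now look for $\Psi$ in the form $R\Phi$ in $\D\cup\D^*$, and $\Psi_\bullet=RNe^\vt$ outside, with $R(\infty)=N(\infty)^{-1}$. The matrix $R$ has jumps on $\partial\D$, $\partial\D^*$, $I$ and the four rays. They are analytic, and equal to $\1+\Ot(n^{-1/20})$ in $L^1\cap L^\infty$. The contour consists of a fixed number of segments, rays and circular arcs, so its Cauchy operator is bounded uniformly. The small norm argument of \cite{DZ} therefore produces $R$. Moving the contours by a power of $\e$ extends its estimate up to the contours, and
\begin{equation}\label{R}
R^{-1}R'=\Ot(n^{-1/20}).
\end{equation}
In particular Proposition \ref{rh}(iii) applies.

\subsection{Proof of Theorem \ref{asym}}

We turn \eqref{varf} into a sum of residues, in the spirit of \cite{ILP}. In this subsection $\simeq$ denotes equality up to $\Ot(n^{-1/20})$.

The four rays contribute exponentially little. On $I$, by \eqref{R} and the smallness of $e^\vt J_1e^{-\vt}-\1$, the jump of $W[\Psi]$ may be replaced by that of
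$$W_N:=W[Ne^\vt]=\tr\big((N^{-1}N'+\vt')\,{\rm d}\log\Sz\big).$$
Inside $\D$, the jump of $W[\Psi]$ is exactly the jump of $W[\Phi]+\tr(R^{-1}R'\,{\rm d}\Phi_\bullet\Phi_\bullet^{-1})$. By Cauchy's theorem, the integral of this jump is minus the integral of the function over $\partial\D$. There the second term is negligible, by \eqref{match} and \eqref{R}. Applying Cauchy's theorem also to $W_N$ in the outer region, we obtain
\begin{equation}\label{split}
{\rm d}\log\tau\simeq\omega_\infty+\omega_\D+\omega_{\D^*},\qquad
\omega_\infty=-\oint_\infty W_N\frac{du}{2\pi i},\qquad\omega_\D=-\oint_{\partial\D}\big(W[\Phi]-W_N\big)\frac{du}{2\pi i}.
\end{equation}
All contours are counterclockwise, and $\omega_{\D^*}$ is the reflection of $\omega_\D$.

\medskip\noindent\emph{The term at infinity.} Since $N^{-1}N'=O(u^{-2})$, an integration by parts gives $\omega_\infty=\oint\tr\big(\vt\,({\rm d}\log\Sz)'\big)\frac{du}{2\pi i}$. We lift the entries $0,M$ to the $w$-plane and take residues. At $w_k^+$ we have $z=z_k(u_k^+)$. So \eqref{mismatch} and its reflection give
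\begin{equation}\label{infty}
\omega_\infty=\sum_k\Big[n\Theta(z(w),u(w))-\vt_k(u(w))\Big]_{w=w_k^-}^{w=w_k^+}{\rm d}\nu_k\simeq-2\pi i\sum_ky_k\,{\rm d}\nu_k .
\end{equation}

\noindent\emph{The term on $\partial\D$.} Introduce the diagonal matrices
$$\Lambda=\operatorname{diag}\Big(\frac d{du}\Theta(z_b(u),u)\Big),\qquad\eta=E^{-1}{\rm d}E={\rm d}\log(\Sz\kappa^{-1}).$$
We have $\vt'=n\Lambda+\Ot(n^{-1})$. By \eqref{match}, only the terms of $W[\Phi]-W_N$ that contain $\vt'$ matter:
$$W[\Phi]-W_N\simeq n\tr\Lambda\big(Q^{-1}{\rm d}Q+Q^{-1}\eta Q-\eta\big).$$
Insert the expansion of $Q$. We have ${\rm d}Z=0$, and $ZBZ=0$ for every diagonal $B$. So the term of order $n$ vanishes, and \eqref{q} gives
\begin{equation}\label{integrand}
W[\Phi]-W_N\simeq{\rm d}\sum_b\Lambda_b\Res_{z=z_b}U+\sum_{k,a}Z_{ka}q_{ak}(\Lambda_a-\Lambda_k)(\eta_a-\eta_k).
\end{equation}

The right side is meromorphic in $\D$. To integrate it we may assume that the $u_k^+$ differ from each other and from $i\sqrt2$, since both the integral and the result below are continuous in the parameters. There is then no pole at $i\sqrt2$. Indeed, near that point each sum over $a$ has the form $\sum_af(w^{(a)})/z_a$ with $f$ holomorphic.

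At $u_k^+$ the point $z_k$ meets one critical point $z_a$, and $\xi=z_k-z_a$ has a simple zero. With $c=z_a(u_k^+)/2$,
$$\lambda_k=c\,\xi+O(\xi^2),\qquad\Lambda_k-\Lambda_a=c\,\xi\xi'+O(\xi^2).$$
The sum $\Res_{z_k}U+\Res_{z_a}U$ is regular at $u_k^+$, being an integral over a fixed circle around both points. By \eqref{resU}, $\Res_{z_k}U=\nu_k(\nu_k-1)/(2c\xi^2)+O(1/\xi)$. The first term of \eqref{integrand} thus has residue $\frac12{\rm d}(\nu_k^2-\nu_k)$.

In the second term, $Z_{ka}q_{ak}=\nu_k/(c\xi^2)+O(1/\xi)$, which gives the residue $-\nu_k(\eta_a-\eta_k)$. The other critical point contributes nothing, because its function $\phi$ vanishes at $z_a$.

It remains to evaluate $\eta_a-\eta_k={\rm d}\log\frac{\Sz_a\kappa_k}{\Sz_k\kappa_a}$ at $u_k^+$. The factors $(z-z_j)^{\nu_j}$, $j\ne k$, of $\kappa_k$ and $\kappa_a$ cancel, up to integer powers of $\zeta_j$. Hence
$$\eta_a-\eta_k=\psi(1-\nu_k)\,{\rm d}\nu_k+\sum_jc_{kj}\,{\rm d}\nu_j,$$
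where $\psi$ is the digamma function and the $c_{kj}$ do not depend on $\nu$. Branches affect only their imaginary parts. For the real parts we find
$$\Re c_{kj}=\log\Big|\frac{w_k^+-w_j^+}{w_k^+-w_j^-}\Big|\simeq-\GG(p_j,p_k)\qquad(j\ne k)$$
and, using \eqref{factor},
\begin{align*}
\Re c_{kk}&=\lim_{w\to w_k^+}\log\Big|\frac{w-w_k^+}{w-w_k^-}\cdot\frac{u-u_k^+}{u-u_k^-}\cdot\frac1{n\lambda_k(z_a-z_k)}\Big|\\
&\simeq-\log\frac{n(1-T_k^2)(1-T_k)\,|u_k-\bar u_k|^2\,|w_k-\bar w_k|^2}{4\sqrt2\,|w_k|}=-\log(n\Delta_k).
\end{align*}
Altogether,
$$\omega_\D\simeq\sum_k\big(\tfrac12-\nu_k+\nu_k\psi(1-\nu_k)\big){\rm d}\nu_k+\sum_{j,k}c_{kj}\,\nu_k\,{\rm d}\nu_j .$$

The $c_{kj}$ depend on $y$ only through $\Ot(n^{-1})$. So the reflection changes $\nu$ to $-\nu$ and conjugates the $c_{kj}$, and the imaginary parts cancel in \eqref{split}. The Barnes function satisfies
$$\frac d{d\nu}\log\big(G(1+\nu)G(1-\nu)\big)=-2\nu+\nu\psi(1+\nu)+\nu\psi(1-\nu).$$
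Together with \eqref{infty}, this gives ${\rm d}\log\tau\simeq{\rm d}\log\FF-2\pi i\sum y_k{\rm d}\nu_k$. The segment from $0$ to $\nu$ stays in \eqref{range}, and $\tau(0;y)=\FF(0)=1$. Integrating along this segment proves the theorem. \QED

\section{From the ratio to the Gaussian free field}

For real $y$, Theorem \ref{asym} misses a neighbourhood of $\zeta_k=-1$, which the contours in \eqref{cdf} must cross. An upper bound is enough there, and it follows from the maximum principle in $y$.

\begin{lemma}\label{torus}
Assume \eqref{sep}. For real $|y_k|\le\ell^A$, $|\Re\nu_k|\le\frac12$ and $|\Im\nu_k|\le1$,
$$\tau(\nu;y)=\Ot\Big(\prod_kn^{(\Im\nu_k)^2-\min\{(\Re\nu_k)^2,\,1/10\}}\,e^{2\pi y_k\Im\nu_k}\Big).$$
\end{lemma}

\Proof We begin with a crude bound, valid for complex $|y_k|\le3\ell^A$. Represent $D$ by a system with Laurent polynomial coefficients, on contours that are fixed in the rescaled variable. By \eqref{phases} and \eqref{sep}, the symmetrized kernel is $O(e^{n^2-|u|-|v|})$. Restrict it to $|u|,|v|\le P$, cut the contours into short arcs, and expand $1/(u-v)$ in $u$ to order $P$ on each arc. This gives an approximation of rank $O(P^2)$ with error $O(e^{n^2-cP})$. So the $N$-th singular value is $O(e^{n^2-c'\sqrt N})$, and $\log|D|\le Cn^6$. Since $\log F_2(-L)\sim-n^2/12$ \cite{DIK}, we also have $\log|\tau|\le Cn^6$.

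Now consider the entire function $f(y)=\tau(\nu;y)e^{-2\pi\sum y_k\Im\nu_k}$. In the range \eqref{range}, Theorem \ref{asym} gives
$$f=\Ot\Big(\prod_kn^{(\Im\nu_k)^2+s_k^2-(\Re\nu_k-s_k)^2}\Big).$$
Call $k$ critical if $|\Re\nu_k|>9/20$. For the other $k$ we keep $y_k$ real. A critical $y_k$ is allowed to vary in the rectangle of width $2\ell^3$ around its given value, with $|s_k|\le1/10$.

The function $\tau$ has period $1$ in $\nu_k$. On the sides $s_k=\pm1/10$ we may thus take $\pm\Re\nu_k\in[\frac9{20},\frac{11}{20}]$. Then $\frac7{20}\le|\Re\nu_k-s_k|\le\frac9{20}$, and $s_k^2-(\Re\nu_k-s_k)^2<-1/10$. So $f$ obeys the desired bound when all critical variables lie on horizontal sides.

Apply the two-constants theorem in one critical variable after another. Seen from the center, the vertical sides have harmonic measure $O(e^{-c\ell^2})$. By the crude bound they add only $O(n^6e^{-c\ell^2})=o(1)$ to $\log|f|$. \QED

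\begin{lemma}\label{tails}
Uniformly for $p\in\Omega_0$ and large $n$, we have $\PP_L(|X_L(p)|>\ell^2)\le e^{-\ell^2}$, and $\EE_L|X_L(p)|^N\le C_N\ell^N$ for every $N$.
\end{lemma}

\Proof Take $m=1$ in \eqref{cdf}. Moving the contour below the pole $\nu=0$ subtracts $\tau(0;y)=1$. Using Lemma \ref{torus} on the lines $\Im\nu=\pm1$, we get $\PP_L(|X_L(p)|>y)\le n^2e^{-2\pi y}$ for $0\le y\le\ell^2$. For $\ell^2\le y\le n^2$ we use the bound at $y=\ell^2$. For $y\ge n^2$, the tails of the unconditioned Tracy--Widom law give the bound $\exp(-cy^{3/2}n^{-1/2})/F_2(-L)\le e^{-y}$. Both claims follow. \QED

\begin{theorem}\label{char}
Assume \eqref{sep}. For every $B>0$, uniformly in the points and in $\xi\in[-\frac18,\frac18]^m$,
$$\EE_L\,e^{2\pi i\sum\xi_kX_L(p_k)}=\prod_{k=1}^mG(2+\xi_k)G(2-\xi_k)\,\big(L^{3/2}\Delta_k\big)^{-\xi_k^2}\prod_{j<k}e^{-2\xi_j\xi_k\GG(p_j,p_k)}+O(\ell^{-B}).$$
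The same holds for every fixed derivative in $\xi$.
\end{theorem}

\Proof Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $f_k(y)=e^{2\pi i\xi_ky}\chi(y/\ell^2)$. By Lemma \ref{tails} we may replace the expectation, and its derivatives, by
$$\EE_L\prod_kf_k(X_L(p_k))=\int\PP_L\big(X_L(p_k)\le y_k,\ 1\le k\le m\big)\prod_k\big(-f_k'(y_k)\big)\,dy .$$
Insert \eqref{cdf} with $\delta=\ell^{-2}$. By Lemma \ref{torus}, the part where some $|\Re\nu_k|\ge1/4$ is $\Ot(n^{-1/16})$. In the remaining part we use Theorem \ref{asym} and integrate in $y$. With $\widehat\chi(\nu)=\int\chi(y)e^{-2\pi i\nu y}dy$, the result is
$$\int\FF_1(\nu)\prod_k\ell^2\,\widehat\chi\big(\ell^2(\nu_k-\xi_k)\big)\,d\nu+\Ot(n^{-1/20}),\qquad\FF_1(\nu)=\FF(\nu)\prod_k\frac{\pi\nu_k}{\sin\pi\nu_k}.$$
The poles have disappeared, so we may move the integration to $[-\frac14,\frac14]^m$ within the same error. Since $\pi\nu/\sin\pi\nu=\Gamma(1+\nu)\Gamma(1-\nu)$, the function $\FF_1$ is the main term in the statement.

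By \eqref{sep}, $\GG(p_j,p_k)=O(\log\ell)$. So $\FF_1$ is bounded within distance $1/\ell$ of the real cube, and its derivatives of order $N$ are $O(\ell^N)$ on the cube. The function $\widehat\chi$ decays rapidly, has integral $1$, and all its other moments vanish. Taylor's formula of order $N$ therefore shows that the integral is $\FF_1(\xi)+O(\ell^{-N})$.

A derivative in $\xi$ multiplies the power-saving errors by a power of $\ell$. In the last integral it can be moved onto $\FF_1$ by parts, with boundary terms smaller than any power of $\ell$. \QED

\begin{theorem}\label{main}
Under $\PP_L$, as $L\to\infty$, the following hold.

\noindent{\rm(i)} Let $\varphi_1,\dots,\varphi_N$ be bounded measurable real functions with compact support in $\Omega$. The vector $\big(\int\varphi_jX_L\,dp\big)_j$ converges, in law and with all moments, to the centered Gaussian vector with covariance
$$\frac1{2\pi^2}\iint\varphi_j(p)\,\varphi_k(p')\,\GG(p,p')\,dp\,dp' .$$

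\noindent{\rm(ii)} Formula \eqref{var} holds uniformly on compact subsets of $\Omega$. For fixed points $p_1,\dots,p_m\in\Omega$ with distinct times, the variables $2\pi X_L(p_k)/\sqrt{3\log L}$ converge in law to independent standard normal variables.
\end{theorem}

\Proof (i) By linearity and the method of moments, it is enough to compute the limit of
$$\EE_L\Big(\int\varphi X_L\Big)^m=\int\prod_k\varphi(p_k)\ \EE_L\prod_kX_L(p_k)\ dp_1\cdots dp_m$$
for a single function $\varphi$. Take $\Omega_0=\operatorname{supp}\varphi$ and $A=m+2$. The configurations in which two times differ by less than $\ell^{-A}$ have measure $O(\ell^{-A})$. By H\"older's inequality and Lemma \ref{tails} they contribute $O(\ell^{-2})$.

The other configurations satisfy \eqref{sep} after relabelling. Apply $\partial_{\xi_1}\cdots\partial_{\xi_m}$ at $\xi=0$ in Theorem \ref{char}. The one-point factors are even and equal to $1$ at the origin, so they do not contribute. Hence, uniformly,
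$$\EE_L\prod_kX_L(p_k)=\sum_{\rm pairings}\ \prod_{\{j,k\}}\frac{\GG(p_j,p_k)}{2\pi^2}+o(1).$$
The singularity of $\GG$ is logarithmic, so the sum over pairings is integrable on $\Omega_0^m$. The moments thus converge to those given by Wick's formula.

(ii) We have $\log\big(G(2+\xi)G(2-\xi)\big)=(\pi^2/6-1-\gamma_{\rm E})\xi^2+O(\xi^4)$. So the first two derivatives at $\xi=0$ in Theorem \ref{char}, with $m=1$, give \eqref{var}. For the last statement take $\xi_k=\sigma_k/\sqrt{3\log L}$ with $\sigma_k$ fixed. The characteristic function then tends to $\exp(-\frac12\sum\sigma_k^2)$. \QED

\appendix
\section{Paths of descent}

\begin{lemma}\label{descent}
Let $u$ be within distance $\e^4$ of $\partial_\bullet$. Continuing $V$ analytically, one can deform the cycles in row $\bullet$ of \eqref{cycles} as follows, for some $c>0$ depending only on $\Omega_0$.
\begin{itemize}
\item The cycle $\mathcal C_a$ becomes a path through $z_a$ on which $\Re\big(\Theta(z_a,u)-\Theta(z,u)\big)\ge c|z-z_a|^2$.
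\item The cycle $\mathcal C_k$ becomes a loop around a path from $z_k$ on which $\Re\big(\Theta(z_k,u)-\Theta(z,u)\big)\ge c|z-z_k|$.
\end{itemize}
Each path stays at distance at least $\e^3$ from the other points $z_j$.
\end{lemma}

\Proof \emph{The horizontal side.} Here $\Im u$ is close to $\e$. Let $\hat g$ be the critical point with positive real part. The points $\pm\hat g$ and $z_k$ are within $2\e$ of the real axis. By the Cauchy--Schwarz inequality and $T_k^2+S_k^2<1$, we have $|\Re z_k|\le(1-c)\Re\hat g$.

Since $\Theta_z=(z^2-\hat g^2)/4$, the function $\Re\Theta$ decreases along nearly horizontal paths from $-\hat g$ to $\hat g$, and from $-\hat g$ to $-\infty$. It also decreases along the two rays $\hat g+\varrho e^{\pm\pi i/3}$, $\varrho>0$, on which
$$4\big(\Theta(z,u)-\Theta(\hat g,u)\big)=\hat g\varrho^2e^{\pm2\pi i/3}-\varrho^3/3 .$$

These two rays form $C_M$. To obtain $C_0$, we follow the lower ray up to $\hat g$, pass below all the $z_k$, and leave through $-\hat g$. The path $C_M-C_m$ is built in the same way above the $z_k$. For the loops in rows r and l, we go horizontally from $z_k$ to the right, join $\hat g$, and take the lower or the upper ray respectively. These paths meet no cut, and they pass the other $z_j$ at distance at least $\e^2$.

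\emph{The circular side.} Here $|u|$ is close to $1/\e$. Put $z=gs$, $\alpha=\arg g\in(0,\pi)$ and $\sigma(s)=s-s^3/3$. Then $\Theta=-g^3\sigma(s)/4$, up to a function of $u$. The critical points are $s=\pm1$. The points $z_k/g=T_k+O(\e)$ have mutual distances much larger than $\e$.

The map $\sigma$ sends the region $3(\Re s)^2-(\Im s)^2<3$ conformally onto the plane slit along $\pm[\frac23,\infty)$, and it preserves the upper and lower half-planes. Choose an angle $\beta$ with $\pi/4\le|\beta|\le3\pi/4$ such that
$$\begin{array}{lll}
\beta<0,&|3\alpha+\beta|\le\pi/3&\hbox{on }\partial_{\rm r},\\
\beta>0,&|3\alpha+\beta-2\pi|\le\pi/3&\hbox{on }\partial_{\rm c},\\
\beta<0,&|3\alpha+\beta-2\pi|\le\pi/3&\hbox{on }\partial_{\rm l}.
\end{array}$$
Lift the parallel rays $\sigma(z_b/g)+e^{i\beta}\R_+$, starting at $z_b/g$. Along the lifts, $\Re\Theta$ drops by at least $|g|^3|\sigma(s)-\sigma(z_b/g)|/8$. This gives the two inequalities. The rays are transversal to the real axis, so they keep the required distance from the other points.

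We have to identify the cycles. The lift from $z_k$ ends in the direction $\arg z=\alpha+(\beta+\pi\operatorname{sgn}\beta)/3$. This lies in the valley $-\pi/3$, $\pi$ or $\pi/3$ in the cases r, c, l respectively.

Along the polygonal line $z_0,z_1,\dots,z_M$ the imaginary part increases, so the cuts leave this line on its left. The lifts leave it on the left if $\beta>0$ and on the right if $\beta<0$, and then stay in the corresponding half of the $s$-plane. Hence they are homotopic to the cuts in case c, and to paths that avoid the cuts in cases r and l. The loops around them are those in the middle column of \eqref{cycles}.

From each critical point there are two lifts. One ends in the valley just found. The other ends in the direction $\alpha+(\beta-\pi\operatorname{sgn}\beta)/3$ for $z_M$, and $\alpha+\beta/3+\pi$ for $z_0$. The two resulting paths are disjoint, and all the $z_k$ lie between them. They are therefore the paths in the outer columns of \eqref{cycles}. \QED

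\end{document}
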